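# Sharp iteration bounds for augmented Lagrangian and BFBt preconditioners with a background solver in planar fictitious domain problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The augmented Lagrangian preconditioner of Benzi, Feder, Heltai and Mugnaioni requires a solver for a bulk matrix that depends on the immersed boundary. We determine what is lost if the only bulk matrix inverted is the background stiffness matrix. The setting is the Poisson problem in two dimensions, with a smooth closed interface, uniform non-matching meshes of fixed ratio $h_\Gamma/h\ge3$, and exact arithmetic. We consider all Krylov-type schemes that use one of the usual mass matrix weights and $k$ exact background solves, with arbitrary augmentation parameters and inner tolerances. Their optimal worst-case relative energy error $E_k$ satisfies
$$1-E_k\asymp\min\{1,hk^3\}.$$
A fixed error reduction therefore costs $\Theta(h^{-1/3})$ background solves, and augmentation saves none of them. The same law holds for the BFBt preconditioner, for which a growth like $h^{-1/2}$ had been inferred from experiments. Our lower bound for BFBt requires a non-resonance condition, satisfied by almost every mesh ratio.

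**Keywords:** Preconditioning; Lower bounds; Fictitious domain method; Non-matching meshes; Exponential sums.

## 1 Introduction

Immersed boundary, cut finite element and fictitious domain (FD) methods all avoid fitting the mesh to the geometry. In the FD method with a boundary Lagrange multiplier [3, 4], the Poisson problem leads to the system
$$
\begin{bmatrix}\mathsf A&\mathsf C^T\\ \mathsf C&0\end{bmatrix}
\begin{bmatrix}\mathsf u\\ \lambda\end{bmatrix}=
\begin{bmatrix}\mathsf f\\ \mathsf g\end{bmatrix}.\tag{1}
$$
The geometry enters the matrix only through $\mathsf C$. A fast solver for $\mathsf A$ can thus be set up once and used for every position of the interface.

Benzi, Feder, Heltai and Mugnaioni [1] introduced an augmented Lagrangian (AL) preconditioner for (1). It is based on $\mathsf A_\gamma=\mathsf A+\gamma\mathsf C^T\mathsf W^{-1}\mathsf C$ with $\mathsf W=\mathsf M^2$, where $\mathsf M$ is the multiplier mass matrix. They obtain mesh-independent spectral bounds when $\mathsf A_\gamma$ is inverted exactly, and their later work [2] treats scaled mass matrices in a general framework. The computations in [1] use an algebraic multigrid hierarchy for $\mathsf A_\gamma$, which depends on the interface.

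It is natural to ask whether the inner iterations could be preconditioned by $\mathsf A$ instead, perhaps with a better choice of $\gamma$ and of the inner tolerances. A related question concerns Elman's BFBt preconditioner [5], which needs no bulk solver other than the one for $\mathsf A$. The BFBt iteration counts in [1, Section 6.1] are described there as proportional to $h^{-1/2}$, where $h$ is the background mesh size.

We answer both questions for smooth closed curves and uniform meshes of fixed ratio at least $3$, with exact background solves and exact arithmetic. In the worst case over the data, every AL scheme of the above kind needs at least $ch^{-1/3}$ background solves to halve the energy error. Conjugate gradients (CG) on the unaugmented Schur complement attain this order. For almost every mesh ratio the BFBt weight gives the same order, and for every ratio in our range it gives at most this order. We also determine the cost of restarting when residuals are minimized in the norm defined by the weight.

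The lower bound identifies an ingredient of [1] that cannot be removed by tuning. To escape it, one can use a bulk solver adapted to the interface, as in [1]. One can also use a multiplier preconditioner that reproduces the fractional order of the Schur complement, as in [6, 7, 8].

Our upper bound applies the classical treatment of isolated large eigenvalues [9]. The lower bound is the main contribution. It is well known that the worst-case CG error is a polynomial approximation problem on the spectrum [10]. The asymptotic theory of [11] analyzes that problem when the iteration count is proportional to the dimension, whereas here it is of the order of the cube root of the dimension. Moreover, spectral equivalence alone cannot give our lower bound (Remark 1). We have to show that the spectrum has no large gaps. For BFBt this means averaging a matrix whose entries oscillate with the position of the curve inside the background cells. We are not aware of earlier matching iteration bounds for these methods.

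Section 2 describes the discretization and the class of schemes. Section 3 bounds the spectral gaps for a general class of weights, and Section 4 shows that BFBt belongs to this class. Section 5 derives the iteration counts, and Section 6 lists what remains open.

## 2 Poisson fictitious domain problem and notation

Let $\Omega=(0,1)^2$, and let $\Gamma\subset\Omega$ be a $C^\infty$ Jordan curve of length $L$. We denote its arclength parametrization by $X(s)$ and its tangent by $\tau=(\cos\theta,\sin\theta)$. We seek $u\in H_0^1(\Omega)$ with $-\Delta u=f$ in $\Omega\setminus\Gamma$ and $u=g$ on $\Gamma$. Functions on $\Gamma$ are identified with $L$-periodic functions of $s$. We write $\langle\cdot,\cdot\rangle_\Gamma$ for the $L^2(\Gamma)$ product and $\|\cdot\|_{t,\Gamma}$ for the $H^t(\Gamma)$ norm.

### 2.1 Finite element discretization and mesh assumptions

Let $V_h\subset H_0^1(\Omega)$ be the continuous bilinear space on a uniform grid of squares of side $h$, with nodal basis $\{\varphi_z\}$. On $\Gamma$ we take the nodes $s_j=jh_\Gamma$, where $h_\Gamma=L/l$ and $j\in\mathbb Z/l\mathbb Z$. The multipliers are continuous and piecewise linear in $s$, with nodal basis $\{\psi_j\}$. The two meshes are refined simultaneously, so that
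$$\rho:=h_\Gamma/h\ \text{ is fixed, and we assume }\ \rho\ge3.$$
No alignment of the meshes is required. We set
$$
\mathsf A_{zz'}=(\nabla\varphi_z,\nabla\varphi_{z'})_\Omega,\quad
\mathsf C_{jz}=\langle\psi_j,\varphi_z\rangle_\Gamma,\quad
\mathsf M_{ij}=\langle\psi_i,\psi_j\rangle_\Gamma,\quad
\mathsf S=\mathsf C\mathsf A^{-1}\mathsf C^T .
$$

These assumptions hold throughout, except in Remark 3, and $h$ is always sufficiently small. The constant $c>0$ and the constants in $\lesssim$, $\asymp$ and $O(\cdot)$ may depend on $\Gamma$, $\rho$ and the family of weights. They do not depend on $h$ or on the iteration count. For $\mathsf c\in\mathbb C^l$ we write $|\mathsf c|$ for the Euclidean norm and $\|\mathsf c\|=h_\Gamma^{1/2}|\mathsf c|$.

The following lemma is proved in Appendix A.

**Lemma 1.** *Let $\mathsf J=\mathsf C/h$. The matrices $\mathsf G=\mathsf J\mathsf J^T$ and $\mathsf K=\mathsf J\mathsf A\mathsf J^T$ have bounded cyclic bandwidth, and their spectra lie in $[c,c^{-1}]$. The same holds on $\ell^2(\mathbb Z)$, uniformly, when $\Gamma$ is replaced by any straight line in the infinite grid.*

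### 2.2 Choice of the weight

We consider the mass matrix weights of [1, 2],
$$\mathsf W=\mathsf M^2,\qquad \mathsf W=\operatorname{diag}(\mathsf M)^2,\qquad \mathsf W=h\mathsf M,\tag{2}$$
and the BFBt weight,
$$\mathsf W^{-1}=(\mathsf C\mathsf C^T)^{-1}\mathsf C\mathsf A\mathsf C^T(\mathsf C\mathsf C^T)^{-1}.\tag{3}$$
The analysis uses only the following properties of the symmetric matrix $\mathsf N:=h^2\mathsf W^{-1}$.

- **(W1)** $\operatorname{Spec}(\mathsf N)\subset[c,c^{-1}]$.
- **(W2)** $|\mathsf N_{ij}|\lesssim e^{-c\,d(i,j)}$, where $d$ is the cyclic distance.
- **(W3)** There are a proper compact arc $I$ of positive length and a positive $w\in W^{2,\infty}(I)$, both independent of $h$, with the following property. If
$$r_j=(\mathsf N\mathbf 1)_j-w(s_j),\qquad R_j^q=r_j+\dots+r_{j+q-1},$$
then
$$h\sum_{j:\,[s_j,s_{j+q}]\subset I}|R^q_j|^2\lesssim q\qquad\text{for }1\le q\le h^{-2/3}.$$

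Here $\mathbf 1$ is the vector of ones. Condition (W3) allows the row sums of $\mathsf N$ to oscillate with amplitude of order one, provided that their partial sums have square-root cancellation on one arc.

The inverse of a well-conditioned, positive definite band matrix has exponentially decaying entries [12]. This follows from the Neumann series, which applies equally to cyclic and to infinite band matrices.

The matrix $\mathsf M/h_\Gamma$ is circulant with stencil $(1,4,1)/6$. Hence the weights (2) satisfy (W1)–(W3), with constant $w$ and $r_j=0$. For (3) we have $\mathsf N=\mathsf G^{-1}\mathsf K\mathsf G^{-1}$, so Lemma 1 gives (W1) and (W2). Condition (W3) for this weight is the subject of Section 4.

### 2.3 Augmented Lagrangian preconditioning with a background solver

We distinguish four kinds of vectors: *primal vectors* and *loads* on the background mesh, and *multipliers* and *constraint residuals* on $\Gamma$.

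**Definition 1.** A *background scheme* with weight $\mathsf W$ starts from the load $\mathsf f$, the constraint residual $\mathsf g$ and zero vectors. It may perform the following operations at no cost:

- form linear combinations of vectors of one kind, with arbitrarily chosen coefficients;
- apply $\mathsf A$ to a primal vector, or $\mathsf C^T$ to a multiplier, obtaining a load;
- apply $\mathsf C$ to a primal vector, or $\mathsf W$ to a multiplier, obtaining a constraint residual;
- apply $\mathsf W^{-1}$ to a constraint residual, obtaining a multiplier.

A *background solve* applies $\mathsf A^{-1}$ to a load and returns a primal vector. The output of the scheme is a primal vector.

Products with $\mathsf A_\gamma$ are free in this model. The class thus contains flexible GMRES for the augmented system, started from zero, with the preconditioner
$$\mathcal P_\gamma=\begin{bmatrix}\mathsf A_\gamma&\mathsf C^T\\0&-\gamma^{-1}\mathsf W\end{bmatrix}$$
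of [1], when the systems with $\mathsf A_\gamma$ are solved by inner Krylov iterations preconditioned by $\mathsf A$. The inner tolerances, the restarts and $\gamma$ may all be chosen adaptively. Block diagonal and Uzawa variants are included as well.

Let $\mathbb P_k^1$ be the set of real polynomials of degree at most $k$ with $p(0)=1$. We define
$$
\widehat{\mathsf S}=\mathsf S/h_\Gamma,\qquad \mathsf T=\mathsf N\widehat{\mathsf S},\qquad
E_k=\min_{p\in\mathbb P^1_k}\ \max_{\lambda\in\operatorname{Spec}(\mathsf T)}|p(\lambda)| .
$$
The matrix $\mathsf T$ is a positive multiple of $\mathsf W^{-1}\mathsf S$. From now on $\lambda$ denotes an eigenvalue.

**Proposition 1.** *Let $\mathsf f=0$. For each $k$ there is $\mathsf g\neq0$ such that the output $\mathsf u_k$ of every background scheme with at most $k$ background solves satisfies*
$$\|\mathsf u-\mathsf u_k\|_{\mathsf A}\ge E_k\|\mathsf u\|_{\mathsf A}.$$
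*Conversely, $k$ steps of CG on $\mathsf S$, preconditioned by $\mathsf W$, form such a scheme and have relative error at most $E_k$ for every $\mathsf g$.*

*Proof.* Let $\mathcal K_k=\operatorname{span}\{\mathsf T^j\mathsf W^{-1}\mathsf g:0\le j<k\}$. After $k$ solves, the primal vectors, loads, multipliers and constraint residuals lie respectively in
$$\mathsf A^{-1}\mathsf C^T\mathcal K_k,\qquad \mathsf C^T\mathcal K_{k+1},\qquad\mathcal K_{k+1},\qquad\mathsf W\mathcal K_{k+1}.$$
Indeed, the free operations preserve these four spaces, and a solve raises the index by at most one.

Set $\nu=\mathsf S^{-1}\mathsf g$, so that $\mathsf u=\mathsf A^{-1}\mathsf C^T\nu$. Then $\|\mathsf u\|_{\mathsf A}=\|\nu\|_{\mathsf S}$, and $\|\mathsf u-\mathsf u_k\|_{\mathsf A}=\|p(\mathsf T)\nu\|_{\mathsf S}$ for some $p\in\mathbb P_k^1$. CG minimizes this quantity using $k$ solves.

The matrix $\mathsf T$ is self-adjoint in the $\mathsf S$ product. The squared relative error is therefore $\sum_jt_jp(\lambda_j)^2$, where $(t_j)$ ranges over all probability vectors as $\mathsf g$ varies. By the minimax theorem, $\max_t\min_p\sum_jt_jp(\lambda_j)^2=E_k^2$; see also [10]. ∎

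## 3 Spectral analysis

We first compare $\widehat{\mathsf S}$ with its continuous counterpart. We then construct approximate eigenvectors of $\mathsf T$ at all scales between $h$ and $1$.

### 3.1 The Schur complement

For $\mu\in L^2(\Gamma)$, let $v\in H_0^1(\Omega)$ solve $(\nabla v,\nabla\phi)_\Omega=\langle\mu,\phi\rangle_\Gamma$ for all $\phi\in H_0^1(\Omega)$. Let $v_h\in V_h$ be its Galerkin approximation. We set $\mathcal S\mu=v|_\Gamma$ and $\mathcal S_h\mu=v_h|_\Gamma$.

The kernel of $\mathcal S$ is the Green function of $\Omega$. On $\Gamma\times\Gamma$ it differs from $-\frac1{2\pi}\log|2\sin(\pi(s-t)/L)|$ by a smooth function. With $D=-i\,d/ds$, this gives
$$\mathcal S=\tfrac12|D|^{-1}+\mathcal R,\tag{4}$$
where $|D|^{-1}$ is taken to vanish on constants and $\mathcal R$ has a smooth kernel. In particular, $\mathcal S$ maps $H^t(\Gamma)$ boundedly into $H^{t+1}(\Gamma)$.

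Define $(\Pi\mu)_j=h_\Gamma^{-1}\langle\mu,\psi_j\rangle_\Gamma$. The adjoint of $\Pi$ is $\Pi^*\mathsf c=\sum_j\mathsf c_j\psi_j$. Both maps have norm at most one, and $\widehat{\mathsf S}=\Pi\mathcal S_h\Pi^*$. We also write $(\partial\mathsf c)_j=\mathsf c_{j+1}-\mathsf c_j$.

**Lemma 2.** *For all $\mu\in L^2(\Gamma)$ and $\mathsf c\in\mathbb C^l$,*
$$\|\widehat{\mathsf S}\Pi\mu-\Pi\mathcal S\mu\|\lesssim h\|\mu\|_{0,\Gamma},\qquad\|\widehat{\mathsf S}\,\partial\mathsf c\|\lesssim h\|\mathsf c\|.\tag{5}$$
*Under (W1), the eigenvalues $\lambda_1\ge\dots\ge\lambda_l$ of $\mathsf T$ satisfy*
$$h\lesssim\lambda_j\lesssim 1/j.\tag{6}$$

*Proof.* Let $e=v-v_h$. Since $\Omega$ is convex, the Aubin–Nitsche argument gives $\|e\|_{0,\Omega}\lesssim h|e|_{1,\Omega}$. Together with the trace inequality $\|e\|_{0,\Gamma}^2\lesssim\|e\|_{0,\Omega}\|e\|_{1,\Omega}$, this yields
$$\langle(\mathcal S-\mathcal S_h)\mu,\mu\rangle_\Gamma=|e|_{1,\Omega}^2=\langle\mu,e\rangle_\Gamma\lesssim h^{1/2}\|\mu\|_{0,\Gamma}|e|_{1,\Omega}.$$
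Hence $\mathcal S-\mathcal S_h$ is positive semidefinite and has norm $O(h)$ on $L^2(\Gamma)$. It thus suffices to prove (5) with $\Pi\mathcal S\Pi^*$ in place of $\widehat{\mathsf S}$.

The operator $\Pi^*\Pi$ is local, bounded and reproduces constants, so $\|\mu-\Pi^*\Pi\mu\|_{0,\Gamma}\lesssim h\|\mu\|_{1,\Gamma}$. By duality, $\|\mu-\Pi^*\Pi\mu\|_{-1,\Gamma}\lesssim h\|\mu\|_{0,\Gamma}$. Next, $\Pi^*\partial\mathsf c$ is the difference between the translate of $\Pi^*\mathsf c$ by $h_\Gamma$ and $\Pi^*\mathsf c$ itself, so $\|\Pi^*\partial\mathsf c\|_{-1,\Gamma}\lesssim h\|\mathsf c\|$. Both estimates in (5) follow, because $\mathcal S$ maps $H^{-1}(\Gamma)$ into $L^2(\Gamma)$.

By (4), the $j$th eigenvalue of $\mathcal S$ is $O(1/j)$. The upper bound in (6) follows from $\widehat{\mathsf S}\le\Pi\mathcal S\Pi^*$, (W1) and the min-max principle. Finally, $\mathsf A$ has bounded norm, so $\mathsf S\ge c\,\mathsf C\mathsf C^T=ch^2\mathsf G$. Lemma 1 gives the lower bound. ∎

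### 3.2 Gaps in the spectrum of the preconditioned matrix

Let $I$ and $w$ be as in (W3). Fix a nonzero smooth function $\chi$ supported in the interior of $I$, and a primitive $\Phi$ of $w/2$ on $I$. For $\sigma\ge1$ set $U=\chi e^{i\sigma\Phi}$.

**Lemma 3.** *We have $\|\mathcal S(wU)-\sigma^{-1}U\|_{0,\Gamma}\lesssim\sigma^{-2}$.*

*Proof.* Let $U_1=\chi'e^{i\sigma\Phi}$, so that $wU=2\sigma^{-1}(DU+iU_1)$. By (4),
$$\sigma\,\mathcal S(wU)-U=(\operatorname{sign}D-1)U+2\mathcal RDU+2i\,\mathcal SU_1 .$$
For $a=\chi$ and $a=\chi'$ we have
$$i\sigma\,ae^{i\sigma\Phi}=(ae^{i\sigma\Phi}/\Phi')'-(a/\Phi')'e^{i\sigma\Phi}.$$
Hence $\|U\|_{-1,\Gamma}+\|U_1\|_{-1,\Gamma}\lesssim\sigma^{-1}$, and the last two terms are $O(\sigma^{-1})$ in $L^2(\Gamma)$.

The first term involves only the Fourier coefficients of $U$ at frequencies $\xi\le0$. For these, the phase $\sigma\Phi(s)-\xi s$ has first derivative $\asymp\sigma+|\xi|$, while its second and third derivatives are $O(\sigma)$. Two integrations by parts give $|\widehat U(\xi)|\lesssim(\sigma+|\xi|)^{-2}$. The first term is therefore $O(\sigma^{-3/2})$. ∎

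**Theorem 1.** *Suppose that (W1)–(W3) hold. There are $t_0,C_0>0$, independent of $h$, such that*
$$\min_{\lambda\in\operatorname{Spec}(\mathsf T)}\big|\sqrt\lambda-t\big|\le C_0\big(t^3+\sqrt h\big)\qquad\text{for all }t\in[0,t_0].\tag{7}$$

*Proof.* Let $x=t^2$. Assume first that $C_1h\le x\le t_0^2$, where $C_1$ is large and $t_0$ is small. Take $\sigma=1/x$, and put $\mathsf v=\Pi U$ and $U_j=U(s_j)$.

The functions $U$ and $wU$ have Lipschitz constants $O(\sigma)$. Consequently $\mathsf v_j=U_j+O(h\sigma)$ and $\|\mathsf v\|\asymp1$. By (W2), the vector $\mathsf e=\mathsf N\mathsf v-\Pi(wU)$ has entries
$$\mathsf e_j=r_jU_j+O(h\sigma),$$
where $r_jU_j$ is read as zero outside $I$.

We split $\mathsf e$ into a small vector and a discrete derivative. Let
$$q=\big\lfloor\min\{(h\sigma)^{-1},h^{-2/3}\}\big\rfloor,\qquad b_j=\frac1q\sum_{i=1}^{q-1}R_j^i .$$
Since $qh_\Gamma\lesssim h^{1/3}$, the sums needed near the support of $\chi$ involve only nodes of $I$. From $R^i_{j+1}-R^i_j=r_{j+i}-r_j$ we obtain $b_{j+1}-b_j=R_j^q/q-r_j$. It follows that
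$$r_jU_j=q^{-1}R_j^qU_j+b_{j+1}(U_{j+1}-U_j)-(b_{j+1}U_{j+1}-b_jU_j).$$
Thus $\mathsf e=\mathsf e'+\partial\mathsf e''$ with $\mathsf e''_j=-b_jU_j$. Condition (W3) gives
$$
\|\mathsf e'\|+h\sigma\|\mathsf e''\|\lesssim h\sigma+q^{-1/2}+h\sigma q^{1/2}\lesssim\sqrt{h/x}+h^{1/3}\lesssim x+\sqrt{h/x}.\tag{8}
$$

The matrix $\mathsf B=\mathsf N^{1/2}\widehat{\mathsf S}\mathsf N^{1/2}$ is symmetric positive definite and similar to $\mathsf T$. For $\mathsf y=\mathsf N^{1/2}\mathsf v$ we have
$$
(\mathsf B-x)\mathsf y=\mathsf B\mathsf N^{-1/2}\mathsf e'+\mathsf N^{1/2}\big[\widehat{\mathsf S}\,\partial\mathsf e''+\widehat{\mathsf S}\Pi(wU)-x\Pi U\big].
$$
We apply $(\mathsf B+x)^{-1}$, using $\|(\mathsf B+x)^{-1}\mathsf B\|\le1$ on the first term and $\|(\mathsf B+x)^{-1}\|\le\sigma$ on the second. By (5), Lemma 3 and (8),
$$
\|(\mathsf B+x)^{-1}(\mathsf B-x)\mathsf y\|\lesssim\|\mathsf e'\|+\sigma\big(h\|\mathsf e''\|+h+\sigma^{-2}\big)\lesssim x+\sqrt{h/x}.
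$$

Since $\|\mathsf y\|\asymp1$, some eigenvalue satisfies $|\lambda-x|/(\lambda+x)\lesssim x+\sqrt{h/x}$. We choose $C_1$ and $t_0$ so that this quotient is at most $1/2$. Then $\lambda\le3x$, and
$$|\sqrt\lambda-\sqrt x|\le|\lambda-x|/\sqrt x\lesssim x^{3/2}+\sqrt h .$$
For $x<C_1h$, the eigenvalue obtained at $x=C_1h$ satisfies (7). ∎

## 4 Spectral analysis of the BFBt weight

In this section we verify (W3) for the weight (3). We call $\rho$ *non-resonant* if there is $c_\rho>0$ such that
$$\operatorname{dist}(\rho|m|,\mathbb Z)\ge c_\rho|m|^{-3}\qquad\text{for all }m\in\mathbb Z^2\setminus\{0\},\tag{9}$$
where $|m|$ is the Euclidean length.

In any bounded interval, the values of $\rho$ that violate (9) with a given constant $c$ have measure $O(c\sum_m|m|^{-3})=O(c)$. Hence almost every $\rho$ is non-resonant. In particular, for given numbers of cells, (9) holds for almost every dilation of a given curve. An explicit example is $\rho=\sqrt{11}$. Indeed, $11|m|^2$ is never a square, so the distance in (9) is $\gtrsim|m|^{-1}$.

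Fix a compact arc $I$ on which the curvature $\theta'$ and both components of $\tau$ do not vanish. Such an arc exists because the curvature of a closed curve is not identically zero.

We compare $\Gamma$ with its tangent lines. Let $\psi(t)=(1-|t|)_+$. For $\theta\in\theta(I)$ and $x\in\mathbb R^2$ set
$$F(\theta,x)=\int_{\mathbb R}\psi(t/\rho)\,\psi(x_1+t\tau_1)\,\psi(x_2+t\tau_2)\,dt .$$
In grid units, the line with nodes $y+i\rho\tau$ has the coupling matrix $\mathsf J^0_{iz}=F(\theta,y+i\rho\tau-z)$, where $i\in\mathbb Z$ and $z\in\mathbb Z^2$. Let $\mathsf G^0$ and $\mathsf K^0$ be the associated matrices of Lemma 1, and let $\mathsf N^0=(\mathsf G^0)^{-1}\mathsf K^0(\mathsf G^0)^{-1}$. We define
$$a(\theta,y)=(\mathsf N^0\mathbf 1)_0,\qquad w(s)=\int_{[0,1]^2}a(\theta(s),y)\,dy .$$
The function $a$ is $\mathbb Z^2$-periodic in $y$.

**Lemma 4.** *The function $a$ is uniformly bounded in $W^{3,\infty}$ as a function of $y$, and in $W^{2,\infty}$ as a function of $\theta$. The function $w$ is positive and belongs to $W^{2,\infty}(I)$. For the weight (3) and $s_j\in I$,*
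$$(\mathsf N\mathbf 1)_j=a\big(\theta(s_j),X(s_j)/h\big)+O(h).\tag{10}$$

*Proof.* Since $\psi''=\delta_{-1}-2\delta_0+\delta_1$, the derivative $\partial_{x_1}^2F$ is a linear combination of the three functions
$$|\tau_1|^{-1}\psi(t_n/\rho)\,\psi(x_2+t_n\tau_2),\qquad t_n=(n-x_1)/\tau_1,\quad n=-1,0,1.$$
These are Lipschitz in $x$, and the same applies to $\partial_{x_2}^2F$. Hence all third derivatives of $F$ in $x$ are bounded. Each second derivative in $(\theta,x)$ is a sum of integrals of bounded functions and of similar point values divided by $|\tau_1|$ or $|\tau_2|$. These derivatives are therefore bounded too.

It follows that the entries of $\mathsf G^0$ and $\mathsf K^0$ have bounded $y$-derivatives up to order three. In row $i$, their $\theta$-derivatives up to order two are $O(1+i^2)$. We differentiate $\mathsf N^0$ using $(\mathsf G^{-1})'=-\mathsf G^{-1}\mathsf G'\mathsf G^{-1}$, in difference form for the highest derivative. All resulting series converge uniformly, because $(\mathsf G^0)^{-1}$ decays exponentially. This proves the regularity claims.

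The sum of row $i$ of $\mathsf N^0$ is $a(\theta,y+i\rho\tau)$, whose mean over $y$ does not depend on $i$. Let $\mathbf 1_q$ be the indicator of $\{1,\dots,q\}$. By exponential decay and Lemma 1,
$$w=\lim_{q\to\infty}\frac1q\int_{[0,1]^2}\mathbf 1_q^T\mathsf N^0\mathbf 1_q\,dy\ge c .$$

To prove (10), renumber the nodes so that $j=0$, and extend vectors periodically to $\mathbb Z$. Take $\theta=\theta(s_0)$ and $y=X(s_0)/h$. Then $X(s_0+ht)/h=y+t\tau+O(ht^2)$. The scaled basis functions are Lipschitz, so the entries in row $i$ of $\mathsf G$ and $\mathsf K$ differ from those of $\mathsf G^0$ and $\mathsf K^0$ by $O(h(1+i^2))$.

Call a sequence *small* if its $i$th entry is $O(h(1+i^2))$. Exponentially decaying matrices preserve smallness. The vectors $\mathsf p=\mathsf G^{-1}\mathbf 1$ and $\mathsf N\mathbf 1=\mathsf G^{-1}\mathsf K\mathsf p$ have bounded entries. Therefore $\mathsf G^0\mathsf p-\mathbf 1$ and $\mathsf G^0\mathsf N\mathbf 1-\mathsf K^0\mathsf p$ are small. Consequently $\mathsf p-(\mathsf G^0)^{-1}\mathbf 1$ is small, and so is $\mathsf N\mathbf 1-\mathsf N^0\mathbf 1$. The entry $i=0$ gives (10). ∎

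We need two classical estimates for $\big|\sum_je^{2\pi if(j)}\big|$, where $j$ runs over the integers of an interval $[\alpha,\beta]$.

- *Kusmin–Landau* [13, Theorem 2.1]. If $f'$ is continuous and monotone, and $\operatorname{dist}(f',\mathbb Z)\ge\delta>0$, the sum is $O(1/\delta)$.
- *Van der Corput* [14, Chapter 1, Theorem 2.7]. If $f''\ge\eta>0$ throughout, or $f''\le-\eta$ throughout, the sum is at most $(|f'(\beta)-f'(\alpha)|+2)(4\eta^{-1/2}+3)$.

**Lemma 5.** *Assume (9), and let $m\in\mathbb Z^2\setminus\{0\}$. Regard $I$ as a real interval. For $j\in\mathbb Z$, put $z_j^m=e^{2\pi i\,m\cdot X(s_j)/h}$ if $s_j\in I$, and $z^m_j=0$ otherwise. Then, uniformly in $m$ and $q\ge1$,*
$$h\sum_{j}\big|z^m_j+\dots+z^m_{j+q-1}\big|^2\lesssim|m|^3q .$$

*Proof.* Set $\delta=c_\rho|m|^{-3}$ and $Z(t)=\sum_jz_j^me^{-2\pi ijt}$. We first show that
$$|Z(t)|^2\lesssim|m|^3/h\qquad\text{for }|t|\le\delta/4.\tag{11}$$
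The phase $f(j)=m\cdot X(jh_\Gamma)/h-tj$ satisfies
$$f'=\rho\,m\cdot\tau-t,\qquad f''=\rho^2h\,\theta'\,m\cdot\tau^\perp .$$
We cut $I$ at the points where $m\cdot\tau^\perp=0$ or $\rho|m\cdot\tau|=\rho|m|-\delta/4$. The angle $\theta$ is strictly monotone on $I$ and stays in one quadrant. This gives a bounded number of pieces, on each of which $f'$ is monotone. There are two cases.

- $\rho|m\cdot\tau|\ge\rho|m|-\delta/4$. By (9), $\operatorname{dist}(f',\mathbb Z)\ge\delta/2$. The sum over the piece is both $O(1/\delta)$ and, trivially, $O(1/h)$. Its square is thus $O(|m|^3/h)$.
- $\rho|m\cdot\tau|\le\rho|m|-\delta/4$. Then $\rho^2(m\cdot\tau^\perp)^2\ge\rho|m|\delta/4$, so $|f''|\gtrsim h/|m|$. The variation of $f'$ is $O(|m|)$, and van der Corput's estimate gives $O(|m|^{3/2}h^{-1/2})$.

This proves (11). Let $D_q(t)=\sum_{n=0}^{q-1}e^{2\pi int}$. By Parseval's identity, the quantity to be bounded equals $h\int_{-1/2}^{1/2}|Z|^2|D_q|^2dt$. On $|t|\le\delta/4$ we use (11) and $\int|D_q|^2=q$. On the remaining set we use $|D_q|^2\le2q/\delta$ and $\int|Z|^2\lesssim1/h$. Both contributions are $O(|m|^3q)$. ∎

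**Theorem 2.** *If $\rho$ is non-resonant, the BFBt weight (3) satisfies (W1)–(W3).*

*Proof.* Only (W3) remains to be shown. Let $[s_j,s_{j+q}]\subset I$. In each term of $R^q_j$ we insert (10) and replace the angle by $\theta(s_j)$, at a cost of $O(qh)$ per term. Expanding $a$ in a Fourier series in $y$, we find
$$R_j^q=\sum_{m\ne0}\widehat a(\theta(s_j),m)\,\big(z^m_j+\dots+z^m_{j+q-1}\big)+O(q^2h).$$
For $q\le h^{-2/3}$ the remainder is $O(\sqrt q)$. By Lemma 4, $\sum_m|m|^6|\widehat a(\theta,m)|^2\lesssim1$ uniformly in $\theta$. The Cauchy–Schwarz inequality and Lemma 5 now give
$$h\sum_j|R_j^q|^2\lesssim q+\sum_{m\neq0}|m|^{-6}\,|m|^3q\lesssim q.\qquad∎$$

## 5 Iteration counts

The next lemma converts the gap estimate into a lower bound. Its proof introduces a zero of high order at the right end of an interval, a device from the theory of incomplete polynomials [15].

**Lemma 6.** *If (7) holds, then $1-E_k\lesssim hk^3$ for all $k\ge1$.*

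*Proof.* We may assume that $hk^3$ is below a small constant, since otherwise the claim is trivial. Let $d=\beta/k$, where $\beta\le t_0^2$ is a small constant fixed below. For $p\in\mathbb P^1_k$ consider
$$Q(\phi)=p(d\sin^2\phi)\cos^{2k}\phi .$$
This is an even, $\pi$-periodic trigonometric polynomial of degree at most $4k$. Its maximum modulus $Q_*\ge Q(0)=1$ is attained at some $\phi_*\in[0,\pi/2]$. Bernstein's inequality gives $|Q^{(n)}|\le(4k)^nQ_*$ for all $n$.

Since $Q$ has a zero of order at least $2k$ at $\pi/2$, Taylor's formula yields
$$|Q(\phi)|\le Q_*\frac{(4k|\phi-\pi/2|)^{2k}}{(2k)!}\le Q_*\big(2e|\phi-\pi/2|\big)^{2k}.$$
Hence $v_*:=\sin\phi_*\le\cos(1/(2e))<0.99$.

By (7) with $t=v_*\sqrt d$, there is an eigenvalue $\lambda=dv^2$, with $v>0$, such that
$$|v-v_*|\le C_0\big(dv_*+\sqrt{h/d}\big).$$
Take first $\beta$ and then $hk^3$ small enough. Then $C_0d\le1/2$ and $v\le0.995$. Using $v_*\le v+|v-v_*|$, we see that $\phi=\arcsin v$ satisfies
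$$|\phi-\phi_*|\le 11|v-v_*|\le22\,C_0\big(dv+\sqrt{h/d}\big).$$

As $Q'(\phi_*)=0$, a second use of Taylor's formula gives
$$|Q(\phi)|\ge Q_*\big(1-8k^2|\phi-\phi_*|^2\big)\ge Q_*\big(1-C_2\beta^2v^2-\epsilon\big),\qquad\epsilon:=C_2hk^3/\beta,$$
where $C_2$ depends only on $C_0$. We also require $C_2\beta^2\le1/2$ and $\epsilon\le1/2$. Then
$$|p(\lambda)|(1-v^2)\ge|Q(\phi)|\ge1-\tfrac12v^2-\epsilon\ge(1-v^2)(1-\epsilon).$$
Thus $|p(\lambda)|\ge1-\epsilon$. Since $p$ was arbitrary, $E_k\ge1-\epsilon$. ∎

We can now state the main result.

**Theorem 3.** *Under the assumptions of Section 2.1, let $\mathsf W$ be one of the weights (2), or the BFBt weight (3) with non-resonant $\rho$, or any other weight satisfying (W1)–(W3). Then, for all $k\ge1$,*
$$1-E_k\asymp\min\{1,hk^3\}\qquad\text{and}\qquad E_k\le\frac1{\cosh\big(c\sqrt{hk^3}\big)}.\tag{12}$$
*Consequently, let $k(\varepsilon)$ be the least number of background solves with which a background scheme guarantees a relative energy error $\varepsilon\in(0,1/2]$ for $\mathsf f=0$ and all $\mathsf g$. Then*
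$$h^{-1/3}\lesssim k(\varepsilon)\lesssim h^{-1/3}\log^{2/3}(1/\varepsilon),$$
*and this least number is attained without augmentation. The upper bounds on $E_k$ and $k(\varepsilon)$ need only (W1), so they hold for BFBt at every $\rho\ge3$.*

*Proof.* If $k\ge l$, then $E_k=0$. Otherwise let $n=\lfloor k/2\rfloor$. By (6), the eigenvalues $\lambda_j$ with $j>n$ lie in an interval $[\alpha,\beta]$ with $\alpha<\beta$, $\alpha\asymp h$ and $\beta\asymp1/k$. Multiply the normalized Chebyshev polynomial of degree $k-n$ for this interval by $\prod_{j\le n}(1-x/\lambda_j)$. This product vanishes at the first $n$ eigenvalues and has modulus at most one at the others. Hence
$$E_k\le1/\cosh\big(2(k-n)\operatorname{artanh}\sqrt{\alpha/\beta}\big)\le1/\cosh\big(c\sqrt{hk^3}\big).$$
In particular, $1-E_k\gtrsim\min\{1,hk^3\}$. The reverse inequality follows from Theorems 1 and 2 and Lemma 6. Proposition 1 gives the statements on $k(\varepsilon)$. ∎

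The result carries over to GMRES for (1), started from zero, with the right preconditioner
$$\mathcal P=\begin{bmatrix}\mathsf A&\mathsf C^T\\0&-\mathsf W\end{bmatrix}.$$
For the weight (3), this is the exact version of the BFBt preconditioner tested in [1].

**Corollary 1.** *Under the assumptions of Theorem 3, the following statements hold.*

1. *For $\mathsf f=0$ and each sufficiently small fixed $\varepsilon$, unrestarted GMRES needs $\Theta(h^{-1/3})$ steps in the worst case to reduce the Euclidean residual by the factor $\varepsilon$. For arbitrary data, $O\big(h^{-1/3}\log^{2/3}(1/(h\varepsilon))\big)$ steps suffice.*
2. *Let $\mathsf f=0$, and let GMRES minimize the $\mathsf W^{-1}$-norm of the constraint residual and restart every $k_0$ steps. The worst-case reduction after $n$ cycles is exactly $E_{k_0}^n$. For $k_0\le ch^{-1/3}$ and $\varepsilon\le1/2$, the worst-case number of steps, counted in complete cycles, is*
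$$\asymp\frac{\log(1/\varepsilon)}{h\,k_0^2}.$$

*Proof.* The preconditioned matrix is
$$\mathcal Z=\begin{bmatrix}\mathsf I&0\\ \mathsf C\mathsf A^{-1}&\mathsf Z\end{bmatrix},\qquad \mathsf Z=\mathsf S\mathsf W^{-1}.$$
For $\mathsf f=0$ the residuals have the form $(0,p(\mathsf Z)\mathsf g)$. The matrix $\mathsf Z$ is self-adjoint in the $\mathsf W^{-1}$ product. As in Proposition 1, the worst-case reduction in that norm is $E_k$. By (W1), the worst-case Euclidean reduction is $\asymp E_k$.

For general data we use the polynomial $(1-x)p(x)$. The matrix $\mathsf I-\mathcal Z$ has a zero first block row and norm $O(1/h)$. The reduction after $k+1$ steps is therefore $O(E_k/h)$. Together with (12), this proves the first statement.

For the second statement we use an argument going back to Forsythe [16]; see also [17]. Let $\mathsf r_1=p_1(\mathsf Z)\mathsf r_0$ and $\mathsf r_2=p_2(\mathsf Z)\mathsf r_1$ be the residuals of two consecutive cycles. By minimality, $\mathsf r_1$ is orthogonal to $(p_2-p_1)(\mathsf Z)\mathsf r_0$. Hence, in the $\mathsf W^{-1}$ product,
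$$(\mathsf r_2,\mathsf r_0)=(\mathsf r_1,p_2(\mathsf Z)\mathsf r_0)=(\mathsf r_1,\mathsf r_1).$$
By the Cauchy–Schwarz inequality, the ratios of successive residual norms do not decrease. They never exceed $E_{k_0}$, and the first equals $E_{k_0}$ for a suitable $\mathsf g$. Finally, (12) gives $E_{k_0}\ge1/2$ and $\log(1/E_{k_0})\asymp hk_0^3$ for $k_0\le ch^{-1/3}$. ∎

**Remark 1 (Spectral equivalence is not enough).** The lower bound fails under (W1) alone. Let $\nu_j$ be the eigenvalues of $\mathsf M^{-1}\mathsf S$. In an $\mathsf M$-orthonormal eigenbasis, define $\mathsf W$ as the diagonal form with entries $h\nu_j2^{-\lfloor\log_2\nu_j\rfloor}$. Then $h\mathsf M\le\mathsf W\le2h\mathsf M$. However, $\mathsf W^{-1}\mathsf S$ has only $O(\log(1/h))$ distinct eigenvalues, so CG terminates after that many steps.

**Remark 2 (Comparison with published counts).** The BFBt experiments in [1] use flexible GMRES restarted every 30 steps. On the five coarsest meshes no restart occurs, and the reported counts are as follows.

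| Interface | Iteration counts in [1] | Mean growth factor per refinement |
|---|---|---|
| Circle | 10, 13, 16, 21, 27 | 1.28 |
| Flower | 9, 11, 16, 21, 25 | 1.29 |
| Square | 8, 11, 15, 20, 26 | 1.34 |

The laws $h^{-1/3}$ and $h^{-1/2}$ correspond to the factors $1.26$ and $1.41$. The comparison is only indicative, since these experiments use locally refined meshes, inexact solves and particular data, and the square is not smooth.

**Remark 3 (Three-dimensional case).** Let $\Omega=(0,1)^3$ carry a uniform grid, and let $\Gamma$ be a smooth closed surface. Assume that the multiplier mesh is quasi-uniform with $h_\Gamma\asymp h$, that the discrete inf-sup condition holds uniformly, and that $\mathsf W=h\mathsf M$. Then
$$h^{-1/3}\lesssim k(1/2)\lesssim h^{-2/5}.$$

To see this, recall that $\mathcal S-\frac12(1-\Delta_\Gamma)^{-1/2}$ is a pseudodifferential operator of order $-2$ [18, Chapter 7]. The eigenvalue counting function of $(1-\Delta_\Gamma)^{1/2}$ is $c\sigma^2+O(\sigma)$ [19]. The eigenvalues of $\mathsf M^{-1}\mathsf S$ thus satisfy $h\lesssim\lambda_j\lesssim j^{-1/2}$, where the lower bound comes from the inf-sup condition and the inverse inequality. The proof of Theorem 3 gives $E_k\le1/\cosh(c\sqrt{hk^{5/2}})$.

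The counting formula also shows that the eigenvalues of $(1-\Delta_\Gamma)^{1/2}$ have bounded gaps. Testing $\mathcal S$ with the corresponding eigenfunctions produces an eigenvalue of $\mathcal S$ within $O(x^2)$ of each small $x>0$. Let $P_h$ be the $L^2$ projection onto the multiplier space. As in Lemma 2, $\|\mathcal S-P_h\mathcal S_hP_h\|\lesssim h$. Hence (7) holds for $\mathsf M^{-1}\mathsf S$, and Lemma 6 applies.

## 6 Conclusions

For the planar Poisson problem with a smooth interface and the meshes of Section 2.1, AL schemes with a mass matrix weight need at least a constant times $h^{-1/3}$ solves in the worst case if their only bulk solver is $\mathsf A^{-1}$. Unaugmented CG attains this order. The interface-dependent inner solver of [1] therefore cannot be replaced by the background solver without losing mesh independence. BFBt obeys the same law at non-resonant mesh ratios.

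Three questions remain open. We have not proved the BFBt lower bound at resonant ratios, which include the integers. We do not know whether the factor $\log^{2/3}(1/\varepsilon)$ in Theorem 3 is necessary. In three dimensions, the exponent is located only between $1/3$ and $2/5$.

## Appendix A: Conditioning of the coupling matrix

*Proof of Lemma 1.* The matrices $\mathsf J$ and $\mathsf A$ have bounded entries and a bounded number of nonzeros in each row and column. This gives the upper spectral bounds. The bandwidths are bounded because arclength distance and Euclidean distance are equivalent on $\Gamma$.

Let $\mu=\sum_j\mathsf c_j\psi_j$. For each vertex $z$ of a cell meeting $\Gamma$, let $X(s(z))$ be the nearest point of $\Gamma$. Define $v\in V_h$ by $v(z)=\mu(s(z))$ at these vertices and by zero at all others. Its coefficient vector satisfies $|\mathsf v|\lesssim|\mathsf c|$.

If $X(s)$ lies in a cell with vertex $z$, then $s(z)-s=\tau(s)\cdot(z-X(s))+O(h^2)$. Since $\rho\ge3>2\sqrt2$, we have $|s(z)-s|\le h_\Gamma/2$. If $(\xi_1,\xi_2)\in[0,1]^2$ are the local coordinates of $X(s)$ in the cell, then
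$$\sum_z\varphi_z(X(s))\,|\tau\cdot(z-X(s))|^2=h^2\sum_{i=1}^2\tau_i^2\,\xi_i(1-\xi_i)\le h^2/4 .$$
It follows that
$$|v(X(s))-\mu(s)|\le\big(h/2+O(h^2)\big)\operatorname*{ess\,sup}_{|t-s|\le h_\Gamma/2}|\mu'(t)| .$$
The integral of the squared supremum is at most $2\|\mu'\|_{0,\Gamma}^2\le24h_\Gamma^{-2}\|\mu\|^2_{0,\Gamma}$. Hence
$$\|v-\mu\|_{0,\Gamma}\le\big(\sqrt6/\rho+O(h)\big)\|\mu\|_{0,\Gamma}\le0.9\,\|\mu\|_{0,\Gamma}.$$
We obtain $|\mathsf C^T\mathsf c|\,|\mathsf v|\ge\langle\mu,v\rangle_\Gamma\ge0.1\|\mu\|_{0,\Gamma}^2\gtrsim h|\mathsf c|^2$. Thus $|\mathsf J^T\mathsf c|\gtrsim|\mathsf c|$, which is the lower bound for $\mathsf G$.

The function $\tilde v\in V_h$ with coefficient vector $\mathsf J^T\mathsf c$ is supported within distance $O(h)$ of $\Gamma$. Friedrichs' inequality along the normals gives
$$\mathsf c^T\mathsf K\mathsf c=|\tilde v|_{1,\Omega}^2\gtrsim h^{-2}\|\tilde v\|_{0,\Omega}^2\gtrsim|\mathsf J^T\mathsf c|^2\gtrsim|\mathsf c|^2 .$$
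For a straight line, the same argument applies to finitely supported $\mathsf c$, without the curvature terms. ∎
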